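\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of Practical Stability for Reaction Diffusion PDEs under Neural Output Feedback with Bounded Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Qi, and Jiang state that a reaction diffusion PDE remains practically stable in $L^2$ when its observer-based backstepping controller is replaced by a DeepONet-LSTM operator whose error stays bounded along the trajectory. We give a short proof under the same error bound, for every continuous reaction coefficient and every closed-loop solution. Test functions that cancel the measured flux reduce the closed loop to scalar linear ODEs. One elementary estimate, used twice, then gives the result, without a heat kernel, a trace estimate, or any smoothness of the error. The proof accounts for the observer error, which the original argument omits. The bound has its original form when the observer starts from zero. Otherwise it also contains the norm of the observer's initial state.
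\end{abstract}

\begin{IEEEkeywords}
Reaction diffusion PDE, Backstepping, Output feedback, Neural operator, Input-to-state stability.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{A}{learned} boundary controller differs from the design it imitates by an error that acts at the actuator. Neural operators were introduced into backstepping in \cite{bhan}, and were used for the controller and observer gains of reaction diffusion PDEs in \cite{kbs}. Zhang, Qi, and Jiang \cite{zqj} learn the entire output feedback law with one DeepONet-LSTM network. Their main result \cite[Theorem~2]{zqj} says that, if the control error never exceeds $\varepsilon$, then the plant state obeys
\begin{equation}
\|u(t)\|^2\le M_1e^{-\alpha_1t}\|u(0)\|^2+\kappa_1\varepsilon^2 .
\label{eq:claim}
\end{equation}
This paper derives the estimate from scalar linear ODEs.

The argument in \cite{zqj} passes to a heat equation whose Dirichlet boundary value is the control error. It represents the solution with the heat kernel, bounds the boundary kernel by a multiple of $t^{-3/4}e^{-\pi^2t/2}$, and estimates a singular convolution. That target system is the one for state feedback. Under output feedback the boundary value also contains the observer error, which is itself driven by the control error. A complete proof has to handle both.

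Dirichlet disturbances have been studied extensively in the theory of input-to-state stability. The closest work is that of Karafyllis and Krstic, who estimate Fourier coefficients one at a time and sum by Parseval's identity. They treat $C^2$ inputs and state feedback backstepping in \cite{kk16}, and obtain fading-memory estimates for piecewise $C^2$ inputs in \cite{kk18}. Lhachemi and Shorten \cite{ls} extend the spectral method to Riesz bases. Other approaches use monotonicity \cite{mkk} or a weak maximum principle \cite{zz}.

For output feedback with disturbances, Bi, Zheng, and Zhu \cite{bzz} prove sup-norm estimates for classical solutions of a different plant, with a spatially constant coefficient and a Robin condition at the sensor. They transform the observer state, whose equation is forced by a boundary trace, and use truncated Lyapunov functionals. We instead work with the plant state and the observer error. These are the usual coordinates of the separation principle, and Chen, Vazquez, and Krstic use them for an undisturbed parabolic design in \cite[Theorem~7]{cvk}.

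Thus neither the coordinates nor the Fourier estimate is new. The simplification comes from applying that estimate directly to the weak form of the closed loop, so that no transformed PDE has to be solved or shown to be regular. This matters here because the inputs that arise need not have the smoothness required in \cite{kk16,kk18}. The paper makes two contributions.
\begin{itemize}
\item We prove practical stability for continuous coefficients, $L^2$ initial data, and bounded measurable control errors. The bound is \eqref{eq:claim} for a zero initial observer state, and includes the norm of that state otherwise. Beyond the classical kernel identities, which we verify, the proof needs only linear ODEs and Parseval's identity.
\item Under these assumptions every rate $0<\alpha_1<2\pi^2$ is admissible. An example shows that, with constants independent of $\varepsilon$, one can in general neither take $\alpha_1=2\pi^2$ nor omit the initial observer state.
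\end{itemize}

Section~\ref{sec:design} recalls the backstepping design, and Section~\ref{sec:operator} describes the neural closed loop. The stability proof is in Section~\ref{sec:stab}, and Section~\ref{sec:conc} concludes.

\subsection*{Notation}
The norm and inner product of $L^2=L^2(0,1)$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $\|\cdot\|_\infty$ is the supremum norm. We abbreviate $u(\cdot,t)$ to $u(t)$. The functions $s_n(x)=\sqrt2\sin(n\pi x)$, $n\ge1$, form an orthonormal basis of $L^2$, and $v_n=\ip{v}{s_n}$. Set
\[
L\varphi=\varphi''+\lambda\varphi,\qquad
\mathcal D=\{\varphi\in C^2([0,1]):\varphi(1)=0\}.
\]
A continuous kernel $q$ on $\Omega=\{0\le y\le x\le1\}$ defines a Volterra transformation and its adjoint,
\[
(V_qf)(x)=f(x)-\int_0^xq(x,y)f(y)\,dy,\qquad
(V_q^*\varphi)(y)=\varphi(y)-\int_y^1q(x,y)\varphi(x)\,dx .
\]

\section{Backstepping Design for the Reaction Diffusion PDE}
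\label{sec:design}
Let $\lambda\in C([0,1])$ with $\|\lambda\|_\infty\le B_\lambda$. The plant, with input $U$ and measurement $p$, is
\begin{equation}
u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=U(t),\qquad p(t)=u_x(0,t).
\label{eq:plant}
\end{equation}
The control kernel $k$ and the observer kernel $g$ of \cite{sk04,sk05} solve, on $\Omega$,
\begin{align}
k_{xx}-k_{yy}&=\lambda(y)k, & k(x,0)&=0, & k(x,x)&=-\tfrac12\int_0^x\lambda(y)\,dy, \label{eq:k}\\
g_{xx}-g_{yy}&=-\lambda(x)g, & g(1,y)&=0, & g(x,x)&=-\tfrac12\int_x^1\lambda(y)\,dy . \label{eq:g}
\end{align}
When $\lambda$ is only continuous, these are understood in their usual integral form, recalled in \eqref{eq:H}. The gains are
\[
K_\lambda f=\int_0^1k(1,y)f(y)\,dy,\qquad g_1(x)=-g(x,0).
\]

The next lemma is the classical backstepping calculation \cite{sk04,sk05}, written for adjoints. The passage from smooth to continuous coefficients is also standard; see, e.g., \cite{campos}. We include a proof to keep the paper self-contained.

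\begin{lemma}[Classical kernel identities]
\label{lem:kernel}
The operators $V_k$ and $V_g$ are invertible on $L^2$, and the norms of $V_k^{\pm1}$, $V_g^{\pm1}$, and $K_\lambda$ are bounded by a constant $m$ that depends only on $B_\lambda$. Both $V_k^*$ and $V_g^*$ map $\mathcal D$ into $\mathcal D$ and preserve the derivative at $1$. For $\varphi\in\mathcal D$,
\begin{align}
LV_k^*\varphi&=V_k^*(\varphi'')+\varphi'(1)\,k(1,\cdot), \label{eq:idk}\\
(V_g^*\varphi)''&=V_g^*L\varphi . \label{eq:idg}
\end{align}
\end{lemma}

\begin{proof}
With $k(x,y)=H(x+y,x-y)$, problem \eqref{eq:k} reads
\begin{equation}
H(\xi,\eta)=-\frac14\int_\eta^\xi\lambda\Big(\frac a2\Big)da
+\frac14\int_\eta^\xi\!\int_0^\eta\lambda\Big(\frac{a-r}2\Big)H(a,r)\,dr\,da,
\qquad 0\le\eta\le\xi\le2-\eta .
\label{eq:H}
\end{equation}
By induction, term $j\ge0$ of its Neumann series is bounded by $(B_\lambda/2)^{j+1}\eta^j/j!$. Hence $|k|\le\bar k:=\frac12B_\lambda e^{B_\lambda/2}$, and $k$ depends continuously on $\lambda$ in the supremum norm. Differentiating \eqref{eq:H} shows that $k\in C^2(\Omega)$ if $\lambda\in C^1$. The same facts hold for $g$, because $g(1-y,1-x)$ solves \eqref{eq:k} with the coefficient $\lambda(1-\cdot)$. For $q\in\{k,g\}$, the Volterra bound $\|(I-V_q)^j\|\le\bar k^j/j!$ gives the first assertion with $m=e^{\bar k}$.

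Suppose that $\lambda\in C^1$, and put $\psi=V_q^*\varphi$. Then
\[
\psi'(y)=\varphi'(y)+q(y,y)\varphi(y)-\int_y^1q_y(x,y)\varphi(x)\,dx,
\]
so $\psi(1)=0$ and $\psi'(1)=\varphi'(1)$. Differentiating again, and integrating by parts twice in $V_q^*(\varphi'')$, gives
\[
\big(\psi''-V_q^*(\varphi'')\big)(y)
=2\varphi(y)\frac{d}{dy}q(y,y)+q(1,y)\varphi'(1)+\int_y^1(q_{xx}-q_{yy})(x,y)\varphi(x)\,dx .
\]
The right side is $-\lambda\psi+\varphi'(1)k(1,\cdot)$ for $q=k$, and $V_g^*(\lambda\varphi)$ for $q=g$. This proves \eqref{eq:idk} and \eqref{eq:idg}.

For continuous $\lambda$, take $C^1$ coefficients converging uniformly to it. The corresponding functions $\psi$ converge uniformly, and so do their second derivatives, by \eqref{eq:idk} and \eqref{eq:idg}. Since $\psi(1)$ and $\psi'(1)$ are fixed, the convergence is in $C^2$, and all assertions pass to the limit.
\end{proof}

\section{Output Feedback Operator and the Neural Closed Loop}
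\label{sec:operator}
Fix $\hat u_0\in L^2$. The exact output feedback operator of \cite{zqj} is $\mathcal T[\lambda,p](t)=K_\lambda\hat u(t)$, where $\hat u(0)=\hat u_0$ and
\begin{equation}
\hat u_t=\hat u_{xx}+\lambda(x)\hat u+g_1(x)(p-\hat p),\qquad
\hat u(0,t)=0,\qquad \hat u(1,t)=K_\lambda\hat u(t),\qquad \hat p(t)=\hat u_x(0,t).
\label{eq:obs}
\end{equation}
In the neural closed loop, the plant starts from $u_0\in L^2$ and receives the network output $U=U_N=\mathcal T_N[\lambda,p]$. The observer is not implemented. It only serves to define the control error
\[
\Delta U=\mathcal T_N[\lambda,p]-\mathcal T[\lambda,p]=U_N-K_\lambda\hat u .
\]
On a time interval $[0,T)$, $0<T\le\infty$, we assume that $\Delta U$ is measurable and
\begin{equation}
|\Delta U(t)|\le\varepsilon\quad\text{for almost every }t\in(0,T).
\label{eq:eps}
\end{equation}
With $T=\infty$, this is the hypothesis of \cite[Lemma~3]{zqj}, through which $\varepsilon$ enters \cite[Theorem~2]{zqj}. As there, the result is an estimate for a given closed-loop solution. We do not address the construction of a network satisfying \eqref{eq:eps}, and we use no other property of the network.

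By a \emph{closed-loop solution} we mean a pair $u,\hat u\in C([0,T);L^2)$ that satisfies \eqref{eq:plant} and \eqref{eq:obs} weakly: for every $\varphi\in\mathcal D$,
\begin{align}
\tfrac{d}{dt}\ip u\varphi&=\ip u{L\varphi}-\varphi'(1)U_N-\varphi(0)p, \label{eq:wu}\\
\tfrac{d}{dt}\ip{\hat u}\varphi&=\ip{\hat u}{L\varphi}-\varphi'(1)K_\lambda\hat u-\varphi(0)\hat p+\ip{g_1}\varphi(p-\hat p) \label{eq:wobs}
\end{align}
in the sense of distributions on $(0,T)$. Strong solutions satisfy these identities by integration by parts, and mild solutions satisfy them as limits of strong ones. The fluxes $p$ and $\hat p$ will cancel, so they may be arbitrary distributions in $t$.

Let $\tilde u=u-\hat u$ be the observer error. Since $\varphi(0)+\ip{g_1}\varphi=(V_g^*\varphi)(0)$, subtracting \eqref{eq:wobs} from \eqref{eq:wu} gives
\begin{equation}
\tfrac{d}{dt}\ip{\tilde u}\varphi=\ip{\tilde u}{L\varphi}-\varphi'(1)\Delta U-(V_g^*\varphi)(0)\,(p-\hat p).
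\label{eq:werr}
\end{equation}

\section{Practical Stability under Bounded Control Error}
\label{sec:stab}
The one estimate we need concerns a sequence of scalar ODEs. It is the Fourier coefficient argument of Karafyllis and Krstic \cite{kk16,kk18}, separated from the PDE.

\begin{lemma}[Estimate for the scalar equations]
\label{lem:ode}
Let $0<\sigma<\pi^2$ and $\gamma=\pi^2/\big(\sqrt3(\pi^2-\sigma)\big)$. Suppose that $v\in C([0,T);L^2)$ satisfies
\begin{equation}
\dot v_n=-n^2\pi^2v_n-s_n'(1)\,b,\qquad n\ge1,
\label{eq:ode}
\end{equation}
in distributions, where $b$ is measurable, $|b|\le\beta$ almost everywhere, and $e^{\sigma t}\beta(t)$ is nonnegative and nondecreasing on $[0,T)$. Then
\[
\|v(t)\|\le e^{-\sigma t}\|v(0)\|+\gamma\beta(t),\qquad 0\le t<T .
\]
\end{lemma}

\begin{proof}
We have $|s_n'(1)|=\sqrt2\,n\pi$ and $\beta(\tau)\le e^{\sigma(t-\tau)}\beta(t)$ for $\tau\le t$. Variation of constants gives
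\[
\big|v_n(t)-e^{-n^2\pi^2t}v_n(0)\big|
\le\frac{\sqrt2\,n\pi}{n^2\pi^2-\sigma}\,\beta(t)
\le\frac{\sqrt2\,\pi}{\pi^2-\sigma}\,\frac{\beta(t)}n .
\]
Take $\ell^2$ norms and use $\sum_{n\ge1}n^{-2}=\pi^2/6$.
\end{proof}

\begin{theorem}[Practical stability]
\label{thm:main}
Let $B_\lambda>0$ and $0<\alpha_1<2\pi^2$. There are $M_1,\kappa_1>0$, depending only on $B_\lambda$ and $\alpha_1$, with the following property. If $\lambda\in C([0,1])$, $\|\lambda\|_\infty\le B_\lambda$, and $\varepsilon\ge0$, then every closed-loop solution on $[0,T)$ that satisfies \eqref{eq:eps} obeys
\begin{equation}
\|u(t)\|^2\le M_1e^{-\alpha_1t}\big(\|u_0\|+\|\hat u_0\|\big)^2+\kappa_1\varepsilon^2,\qquad 0\le t<T .
\label{eq:main}
\end{equation}
In particular, \eqref{eq:claim} holds when $\hat u_0=0$. If $T=\infty$, then for any $\hat u_0$,
\begin{equation}
\limsup_{t\to\infty}\|u(t)\|^2\le\kappa_1\varepsilon^2 .
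\label{eq:limsup}
\end{equation}
\end{theorem}

\begin{proof}
Take $\sigma=\alpha_1/2$, with $m$ and $\gamma$ as in the lemmas, and put
\[
z=V_g^{-1}\tilde u,\qquad w=V_ku,\qquad
\rho(t)=m\big(\|u_0\|+\|\hat u_0\|\big)e^{-\sigma t}+\gamma\varepsilon .
\]

\emph{The observer error.} Let $\varphi_n\in\mathcal D$ solve the linear ODE $L\varphi_n=-n^2\pi^2\varphi_n$ with $\varphi_n(1)=0$ and $\varphi_n'(1)=s_n'(1)$. By Lemma~\ref{lem:kernel}, $V_g^*\varphi_n$ solves $f''=-n^2\pi^2f$ with the same data at $1$, so $V_g^*\varphi_n=s_n$. Thus $\ip{\tilde u}{\varphi_n}=z_n$, and the flux term in \eqref{eq:werr} vanishes because $s_n(0)=0$. What remains is
\begin{equation}
\dot z_n=-n^2\pi^2z_n-s_n'(1)\,\Delta U .
\label{eq:z}
\end{equation}
Lemma~\ref{lem:ode} with $\beta=\varepsilon$ gives $\|z(t)\|\le\rho(t)$, and hence $|K_\lambda\tilde u(t)|\le m^2\rho(t)$.

\emph{The plant.} Test \eqref{eq:wu} with $\varphi=V_k^*s_n$. Then $\ip u\varphi=w_n$, and the flux term vanishes because $k(x,0)=0$ forces $\varphi(0)=0$. By \eqref{eq:idk} and $U_N-K_\lambda u=\Delta U-K_\lambda\tilde u$,
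\begin{equation}
\dot w_n=-n^2\pi^2w_n-s_n'(1)\,\big(\Delta U-K_\lambda\tilde u\big).
\label{eq:w}
\end{equation}
Lemma~\ref{lem:ode} with $\beta=\varepsilon+m^2\rho$ gives
\[
\|w(t)\|\le m\|u_0\|e^{-\sigma t}+\gamma\varepsilon+\gamma m^2\rho(t)\le(1+\gamma m^2)\rho(t).
\]
Therefore $\|u(t)\|\le C\rho(t)$ with $C=m(1+\gamma m^2)$. Squaring proves \eqref{eq:main} with $M_1=2C^2m^2$ and $\kappa_1=2C^2\gamma^2$, and \eqref{eq:limsup} follows.
\end{proof}

\begin{rmk}[The initial observer state]
In \cite{zqj}, $\hat u_0$ is fixed but not specified. For any fixed $\hat u_0$ and $\varepsilon>0$, estimate \eqref{eq:main} implies \eqref{eq:claim} with the constants $2M_1$ and $\kappa_1+2M_1\|\hat u_0\|^2/\varepsilon^2$. The next remark shows that this dependence on $\varepsilon$ cannot be avoided in general if $\|\hat u_0\|$ is left out of the transient term.
\end{rmk}

\begin{rmk}[The observer error cannot be neglected]
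Equation \eqref{eq:w} describes a heat equation with boundary value $w(1,t)=\Delta U-K_\lambda\tilde u$. The proof in \cite{zqj} uses $w(1,t)=\Delta U$ and arrives at $\alpha_1=2\pi^2$, although the theorem there asserts only some positive rate.

To see the effect of the extra term, let $\lambda$ be a positive constant and consider the nominal loop, $\Delta U=0$, with $\tilde u(0)=V_gs_1$. Every term of the Neumann series for \eqref{eq:H} is nonpositive, so $k(1,y)\le-\lambda y/2$ and $g\le0$. Hence $V_gs_1\ge s_1$, and $c:=-K_\lambda V_gs_1$ is positive. Equation \eqref{eq:z} gives $z(t)=e^{-\pi^2t}s_1$, and then \eqref{eq:w} gives
\[
w_1(t)=\big(w_1(0)+\sqrt2\,\pi c\,t\big)e^{-\pi^2t},\qquad\text{while}\qquad \|u(t)\|\ge|w_1(t)|/m .
\]
Here \eqref{eq:eps} holds for every $\varepsilon>0$, so we may let $\varepsilon\to0$ in any estimate whose constants are independent of $\varepsilon$. The data $(u_0,\hat u_0)=(V_gs_1,0)$ then rule out $\alpha_1=2\pi^2$ in \eqref{eq:main}. The data $(u_0,\hat u_0)=(0,-V_gs_1)$ show that $\|\hat u_0\|$ cannot be removed from it.
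\end{rmk}

\section{Conclusion}
\label{sec:conc}
After testing against $(V_g^*)^{-1}s_n$ and $V_k^*s_n$, the observer error and the plant satisfy the same scalar equations, with inputs $\Delta U$ and $\Delta U-K_\lambda\tilde u$. Integrating these equations in time before summing over $n$ replaces the singular heat kernel estimate by the series $\sum n^{-2}$. This proves practical stability for any approximation of the backstepping output feedback law whose error remains bounded along the closed-loop trajectory.

\begin{thebibliography}{99}
\bibitem{bhan} L.~Bhan, Y.~Shi, and M.~Krstic, ``Neural operators for bypassing gain and control computations in PDE backstepping,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~8, 2024.

\bibitem{kbs} M.~Krstic, L.~Bhan, and Y.~Shi, ``Neural operators of backstepping controller and observer gain functions for reaction-diffusion PDEs,'' \emph{Automatica}, vol.~164, 2024. arXiv:2303.10506.

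\bibitem{zqj} J.~Zhang, J.~Qi, and L.~Jiang, ``DeepONet-LSTM neural operator for output feedback control of reaction diffusion PDEs,'' arXiv:2608.24699, 2026.

\bibitem{kk16} I.~Karafyllis and M.~Krstic, ``ISS with respect to boundary disturbances for 1-D parabolic PDEs,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~12, 2016. arXiv:1505.06457.

\bibitem{kk18} I.~Karafyllis and M.~Krstic, ``Decay estimates for 1-D parabolic PDEs with boundary disturbances,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~24, no.~4, pp.~1511--1540, 2018.

\bibitem{ls} H.~Lhachemi and R.~Shorten, ``ISS property with respect to boundary disturbances for a class of Riesz-spectral boundary control systems,'' arXiv:1810.03553, 2018.

\bibitem{mkk} A.~Mironchenko, I.~Karafyllis, and M.~Krstic, ``Monotonicity methods for input-to-state stability of nonlinear parabolic PDEs with boundary disturbances,'' \emph{SIAM J. Control Optim.}, vol.~57, no.~1, 2019. arXiv:1706.07224.

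\bibitem{zz} J.~Zheng and G.~Zhu, ``A weak maximum principle-based approach for input-to-state stability analysis of nonlinear parabolic PDEs with boundary disturbances,'' arXiv:1908.00335, 2019.

\bibitem{bzz} Y.~Bi, J.~Zheng, and G.~Zhu, ``Input-to-state stabilization of 1-D parabolic PDEs under output feedback control,'' arXiv:2406.11264, 2024.

\bibitem{cvk} S.~Chen, R.~Vazquez, and M.~Krstic, ``Folding bilateral backstepping output-feedback control design for an unstable parabolic PDE,'' arXiv:1906.05434, 2019.

\bibitem{sk04} A.~Smyshlyaev and M.~Krstic, ``Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~12, pp.~2185--2202, 2004.

\bibitem{sk05} A.~Smyshlyaev and M.~Krstic, ``Backstepping observers for a class of parabolic PDEs,'' \emph{Syst. Control Lett.}, vol.~54, no.~7, pp.~613--625, 2005.

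\bibitem{campos} H.~M. Campos, ``Standard transmutation operators for the one dimensional Schr\"odinger operator with a locally integrable potential,'' arXiv:1608.06573, 2016.
\end{thebibliography}
\end{document}
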